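# Worst-Case Limits of Joint Learning with a Gaussian Prior in the Sparse Rasch Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rasch model predicts that a user of ability $\theta$ answers an item of difficulty $\beta$ correctly with probability $\sigma(\theta-\beta)$. Agarwal, Shejole & Agarwal (2026) fit all parameters jointly by maximum a posteriori (MAP) estimation under an isotropic Gaussian prior, and analyze the method for parameters in $[-1,1]$. We determine how well this estimator can predict when the parameters are unrestricted. We consider $n$ users and $n$ items, with each response observed independently with probability $k/n$, where $k$ is large and $n\ge k^{50}$. For prior precision $\lambda\in[k^{-2},k]$, the worst-case excess log-loss is $(\lambda/k)^{1/3}+\lambda^{-1/4}/k$, up to powers of $\log k$. The best fixed precision gives the rate $k^{-5/7}$, and no data-driven precision beats $k^{-4/5}$. The lower bounds hold for Rasch data, while the upper bound holds for arbitrary response probabilities. In the same setting, a monotone rescaling of the MAP estimate attains the minimax rate $1/k$ up to logarithms.

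## 1. Introduction

Item response theory explains binary responses through latent traits of users and items. Its simplest model is the Rasch model,
$$\Pr(X=1\mid\theta,\beta)=\sigma(\theta-\beta),\qquad \sigma(x)=1/(1+e^{-x}).$$
With sparse data, the joint likelihood often has no maximizer. Agarwal et al. (2026) therefore add a Gaussian prior, and they propose a Pólya-Gamma EM algorithm (PGEM) to compute the MAP estimate.

Their finite-sample theorem assumes parameters in $[-1,1]$ and a very strong prior. It bounds the distance to a regularized population optimum by about $1/k$, where $k$ is the number of responses per user and per item. Their experiments measure a different quantity: held-out log-likelihood, on data that need not follow the model. This raises a question. Can some prior variance guarantee the rate $1/k$ in held-out log-loss, without the model assumption and without the bound on the parameters?

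We answer this for sparse square designs ($n$ users, $n$ items, $k$ large, $n\ge k^{50}$). The model assumption can be removed, but unrestricted parameters cost a power of $k$. Up to logarithms, the worst-case excess log-losses are as follows.

| Estimator | Rate |
|---|---|
| MAP, standard normal prior | $k^{-1/3}$ |
| MAP, best fixed prior variance | $k^{-5/7}$ |
| MAP, best data-driven prior variance | between $k^{-4/5}$ and $k^{-5/7}$ |
| MAP with a weak prior, then compression | $k^{-1}$ (minimax) |

A strong prior fails because it underfits nearly deterministic responses. A weak prior fails because it stretches a small group of items over a long part of the scale, and then mispredicts the users who saw none of them. These limits concern the exact MAP estimate, so computing it faster or more accurately does not remove them. Appendix A compares the results with earlier work.

**Organization.** Section 2 defines the problem. Section 3 introduces our main tool and the hard instances. Section 4 describes the compression algorithm, and Section 5 states the guarantees. The proofs are in Appendices B and C.

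## 2. Problem Formulation

**Notation.** The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. The norm $\|\cdot\|$ is Euclidean. We write $l$ for a user, $i$ for an item, and $v$ for either. For $\phi=(\theta,\beta)\in\mathbb R^{2n}$, put $\eta_{li}=\theta_l-\beta_i$. Throughout, $k$ is an integer larger than an absolute constant, $n\ge k^{50}$, and $p=k/n$.

Let $P\in[0,1]^{n\times n}$. Each entry belongs to the observed set $\mathcal O$ with probability $p$ and has response $X_{li}\sim\mathrm{Bernoulli}(P_{li})$, all independently. We call $P$ a *Rasch matrix* if $P_{li}=\sigma(\eta_{li})$ for some $\phi$.

With $\ell(\eta,x)=\log(1+e^\eta)-x\eta$, the held-out log-loss and its excess over the best Rasch fit are
$$L(\phi)=\frac1{n^2}\sum_{l,i}\ell(\eta_{li},P_{li}),\qquad \mathcal E(\phi)=L(\phi)-\inf L .$$
For $\lambda>0$, the MAP estimate $\hat\phi_\lambda$ minimizes
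$$\hat F(\phi)=\sum_{(l,i)\in\mathcal O}\ell(\eta_{li},X_{li})+\frac\lambda2\|\phi\|^2 .$$
The parameter $\nu$ of Agarwal et al. corresponds to $\lambda/|\mathcal O|$. We study the unconstrained minimizer, which is the fixed point of their sample EM operator. Their implementation has an additional centering step, which we do not model.

Let $\phi^*$ minimize $F=\mathbb E\hat F=nkL+\frac\lambda2\|\cdot\|^2$. The approximation error due to the prior is
$$a(\lambda)=\min_\phi\Big\{\mathcal E(\phi)+\frac{\lambda\|\phi\|^2}{2nk}\Big\},$$
and the minimum is attained at $\phi^*$.

## 3. Cuts, Staircases and Ladders

Let $\Gamma$ be any set of users and items. When we sum the equations $\nabla\hat F(\hat\phi)=0$ over $\Gamma$, the responses inside $\Gamma$ cancel. This gives the *cut identity*
$$\lambda\sum_{v\in\Gamma}\hat\phi_v=\sum_{\substack{(l,i)\in\mathcal O\\ l\in\Gamma,\ i\notin\Gamma}}\big(X_{li}-\sigma(\hat\eta_{li})\big)+\sum_{\substack{(l,i)\in\mathcal O\\ l\notin\Gamma,\ i\in\Gamma}}\big(\sigma(\hat\eta_{li})-X_{li}\big).\tag{1}$$
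It also holds for $\phi^*$, with $\sum_{\mathcal O}$ replaced by $p\sum$ and $X$ by $P$. In particular, $\sum_v\phi^*_v=0$.

A *Guttman matrix* is defined by a total order on the users and items, with $P_{li}=1$ if $l$ is above $i$ and $P_{li}=0$ otherwise. For such a matrix, $\mathcal E=L$. We use two kinds of order.

**Staircase.** An order *contains a staircase* if it has a subsequence in which at least $n/2$ users and at least $n/2$ items alternate.

**Ladder.** A *ladder with $J$ rungs* is an order whose top part is
$$U_0<V_1<U_1<\dots<V_J<U_J .$$
Each rung $V_j$ has $\lfloor n/(kJ)\rfloor$ items. The groups $U_1,\dots,U_{J-1}$ have $\lfloor n/(4J)\rfloor$ users each, and $U_0,U_J$ have $\lfloor n/8\rfloor$ users each. The remaining users and items, at least $n/2$ of each, form the *base*. They lie below $U_0$ in any fixed order.

We randomize the ladder by arranging the users of $U_0\cup U_J$ in fixed couples. An independent fair coin decides which member of each couple belongs to $U_J$.

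## 4. Compression Algorithm

The ladder exploits long parts of the fitted scale that contain few items. The following operation shortens such parts.

Given $\phi$ and an integer $1\le s\le k$, sort the abilities and *mark* every $\lceil n/s\rceil$-th value. Define
$$f(x)=\int_0^x\mathbb 1\{y\text{ is within }\log k\text{ of a mark}\}\,dy .$$
The *user compression at resolution $s$* applies $f$ to all $2n$ coordinates of $\phi$. The *item compression* is defined in the same way, with marks taken from the difficulties.

**Algorithm 1** Compressed MAP

**Input:** The observed responses and $k$.
**Output:** Rasch parameters $\tilde\phi$.

1. Compute $\hat\phi_\lambda$ with $\lambda=k^{-2}$.
2. Apply the user compression at resolution $k$.
3. Apply the item compression at resolution $k$ to the result, and return it.

Steps 2 and 3 take $O(n\log n)$ time.

## 5. Theoretical Analysis

All statements are under the assumptions of Section 2. The lower bounds rest on two properties of the instances above.

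**Property 1.** *[Staircase] Every Guttman matrix satisfies $\mathbb E\|\hat\phi_\lambda\|^2\lesssim n(k/\lambda)^{2/3}$. If its order contains a staircase and $1\le B\le k^2$, then $\|\phi\|\le B\sqrt n$ implies $L(\phi)\gtrsim1/B$.*

**Property 2.** *[Ladder] There are constants $c_0,c_1>0$ such that, for a randomized ladder with $4\le J\le c_0\sqrt k$, some event $\mathcal A$ determined by $\mathcal O$ has probability at least $0.99$ and satisfies the following. If $\lambda>0$ is any function of the data, then*
$$\mathbb E[L(\hat\phi_\lambda)\mid\text{data}]\gtrsim J/k\qquad\text{on }\ \mathcal A\cap\{\lambda\|\hat\phi_\lambda\|\le c_1\sqrt n/J^3\}.$$

**Theorem 5.1.** *For every fixed $\lambda>0$, there is a Rasch matrix for which*
$$\mathbb E\,\mathcal E(\hat\phi_\lambda)\ \gtrsim\ \min\{1,(\lambda/k)^{1/3}\}+\frac{\min\{\lambda^{-1/4},\sqrt k\}}{k}\ \gtrsim\ k^{-5/7}.$$

A polynomial gap remains if $\lambda$ is chosen by cross-validation or by any other rule.

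**Theorem 5.2.** *For every function $\hat\lambda>0$ of the observed data, there is a Rasch matrix for which $\mathbb E\,\mathcal E(\hat\phi_{\hat\lambda})\gtrsim k^{-4/5}$.*

Theorem 5.1 is tight up to logarithms, even when the data do not follow the model.

**Theorem 5.3.** *For every $P\in[0,1]^{n\times n}$ and $k^{-2}\le\lambda\le k$,*
$$\mathbb E\,\mathcal E(\hat\phi_\lambda)\le(\log k)^C\Big(a(\lambda)+\frac{1+\lambda^{-1/4}}k\Big),\qquad a(\lambda)\lesssim(\lambda/k)^{1/3}\log^2k .$$
*In particular, $\lambda=k^{-8/7}$ attains $k^{-5/7}$ up to a power of $\log k$.*

Suppose that $L$ has a minimizer of norm at most $B\sqrt n$. Then $a(1)\le B^2/(2k)$, so the standard normal prior gives excess loss at most $(1+B^2)(\log k)^C/k$. This bound has no factor $e^B$ and needs no model assumption. It also shows that the polynomial gap for tuned priors requires parameters of size polynomial in $k$.

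Finally, compression removes the gap.

**Theorem 5.4.** *For every $P\in[0,1]^{n\times n}$, Algorithm 1 satisfies $\mathbb E\,\mathcal E(\tilde\phi)\le(\log k)^C/k$. Every estimator has expected excess loss at least $c/k$ on some Rasch matrix.*

*Proof (Sketch).* On a staircase, a fitted scale of length $s$ has loss about $1/s$ and penalty about $\lambda s^2/k$. Balancing these gives $(\lambda/k)^{1/3}$.

On a ladder, about $n/J^3$ users lie between two given adjacent rungs and are observed on both. In (1), they push the rungs apart against a pull of $\lambda nJ$ from the prior. So the rungs separate up to $J\approx\lambda^{-1/4}$, and users who saw no rung then lose about $J/k$.

For the upper bounds, the population cut identity limits the noise that misspecification can create. The only remaining obstacle is a long interval containing few fitted items or few fitted users. The sample cut identity shows that such intervals do no more harm than the ladder, and compression removes them. $\square$

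## 6. Conclusion

For sparse square designs with unrestricted parameters, joint MAP estimation with a fixed Gaussian prior has optimal worst-case exponent $5/7$ in held-out log-loss. Misspecification does not change this exponent, and a monotone rescaling raises it to the minimax value $1$.

For data-driven priors we have shown only that the exponent lies in $[5/7,4/5]$. We have not optimized the logarithms or the condition $n\ge k^{50}$. Unequal numbers of users and items, and non-uniform sampling, remain open.

## A. Related Work

Finite-sample theory for the Rasch model has mostly concerned parameter error. Nguyen & Zhang (2022) and Yang & Ma (2024) estimate item parameters, with bounds that depend exponentially on the parameter range. Peng et al. (2025) analyze the joint MLE for $k\gtrsim\log n$ and bounded parameters, and ask whether boundedness can be relaxed. Agarwal et al. (2026) study the estimator considered here. Our lower bounds use large parameters and a different loss, so they do not contradict that analysis. Range-free bounds in squared error are known for permutation-based models (Shah et al., 2017). Squared error is bounded, so it does not capture the overconfidence that the ladder exploits.

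The Rasch model is a logistic regression, and the closest general results come from that literature. Bach (2010) analyzes ridge logistic regression through self-concordance. Hazan, Koren & Levy (2014) show that, for general designs and misspecified responses, estimators within the model cannot attain fast rates without exponential dependence on the norm. Foster et al. (2018) and Mourtada & Gaïffas (2022) avoid this by predicting outside the model. Fast rates for predictors outside the model are therefore not new.

Our results differ in two ways. Theorems 5.3 and 5.4 show that the obstruction of Hazan et al. is absent for uniformly sampled user-item data, so a Rasch predictor suffices. Theorems 5.1 and 5.2 give a different obstruction, which is caused by the Gaussian prior and occurs when the model is correct. Vaškevičius & Zhivotovskiy (2023) prove a suboptimality result of a similar spirit for constrained least squares.

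The deterministic response patterns are those of Guttman (1944). Cut arguments underlie the classical existence conditions for the Rasch MLE (Fischer, 1981). Inequality (4) below is the standard Chernoff bound with a weighted union bound.

## B. Proofs of the Lower Bounds

A Guttman matrix is the limit as $t\to\infty$ of the Rasch matrices $\sigma(t(\mathrm{rank}(l)-\mathrm{rank}(i)))$. There are finitely many possible data sets, so the expected excess loss of any fixed estimator converges along this limit. It therefore suffices to prove Theorems 5.1 and 5.2 for Guttman matrices. For ladders, it suffices to bound the average over the coins.

### B.1. Proof of Property 1

Give the $j$-th lowest user ability $sj/n$. Give an item that lies above exactly $j$ users difficulty $s(j+\frac12)/n$. Since $\sum_{j\ge0}e^{-x(j+1/2)}\le1/x$, this vector has $L\le2/s$, and its squared norm is at most $4ns^2$. Hence
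$$\tfrac\lambda2\,\mathbb E\|\hat\phi_\lambda\|^2\le 2nk/s+2\lambda ns^2.$$
Taking $s=(k/\lambda)^{1/3}$ proves the first claim.

For the second, let $J=\lceil B\rceil$. Take $2J$ consecutive blocks of the staircase, each with $b=\lfloor n/(4J)\rfloor$ users and $b$ items. Let $\mu_j$ be the mean of $\phi$ over the users of block $j$ if $j$ is odd, and over its items if $j$ is even. Then $\sum_j\mu_j^2\le\|\phi\|^2/b\le8JB^2$. So some $j_0\le J$ has $|\mu_{j_0+J}-\mu_{j_0}|\le4B$. Two applications of Jensen's inequality give
$$L(\phi)\ge\frac{b^2}{n^2}\sum_{j=j_0}^{j_0+J-1}\log\big(1+e^{-(\mu_{j+1}-\mu_j)}\big)\ge\frac{b^2J}{n^2}\log(1+e^{-4})\gtrsim\frac1B.\qquad\square$$

### B.2. Proof of Property 2

Let $V=\bigcup_jV_j$. Let $\mathcal A$ be the event that both of the following hold.

(a) For each $j<J$ and all $V'\subseteq V_j$, $V''\subseteq V_{j+1}$ containing at least half of their rungs, at least $cn/J^3$ users of $U_j$ are observed on both $V'$ and $V''$.

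(b) At least $cn$ couples have no observed response in $V$.

A user is observed on both $V'$ and $V''$ with probability $\gtrsim J^{-2}$. By the Chernoff bound, each triple $(j,V',V'')$ violates (a) with probability at most $e^{-c'n/J^3}$. There are at most $J4^{n/(kJ)}$ triples, so a union bound succeeds when $c_0$ is small. A couple avoids $V$ with probability at least $(1-p)^{2/p}\ge1/16$. Thus $\Pr(\mathcal A)\ge0.99$.

Work on the event in the statement, and let $\mu_j$ be a median of $\hat\beta$ on $V_j$. We claim that $\mu_{j+1}\ge\mu_j+1$. If not, apply (a) to
$$V'=\{i\in V_j:\hat\beta_i\ge\mu_j\},\qquad V''=\{i\in V_{j+1}:\hat\beta_i\le\mu_{j+1}\}.$$
Each of the resulting users has a correct response on some $i\in V'$ and a wrong response on some $i'\in V''$. The two absolute residuals satisfy
$$\sigma(\hat\beta_i-\hat\theta_l)+\sigma(\hat\theta_l-\hat\beta_{i'})\ge\sigma(-1/2).$$
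Apply (1) to the set of everything above $V_j$ in the true order, and to the set of everything above $U_j$. Every term on the right of either identity is positive. Adding them gives $n/J^3\lesssim\lambda\sqrt n\|\hat\phi_\lambda\|$, which is a contradiction when $c_1$ is small.

It follows that, for every real $x$,
$$\sum_{i\in V}|x-\hat\beta_i|\ge\tfrac12|V_1|\sum_j|x-\mu_j|\gtrsim nJ/k .$$
The couples in (b) are observed only on base items, which both members answer correctly. Their coins therefore remain fair given the data. For each such user $l$ and each $i\in V$, the conditional expected loss is $\ell(\hat\eta_{li},\frac12)\ge|\hat\eta_{li}|/2$. Sum over these entries and divide by $n^2$. $\square$

### B.3. Proof of Theorem 5.1

For $\lambda\ge k^{-2}$, Property 1 and Markov's inequality give the first term. For smaller $\lambda$, that term is dominated by the second. The second term is dominated by the first when $\lambda\ge1/k$. It therefore remains to prove the second term for $\lambda\le1/k$.

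Take a ladder with $J=\lfloor c_2\min\{\lambda^{-1/4},\sqrt k\}\rfloor$ rungs, where $c_2$ is a small constant, and put all base items below all base users. We construct a data-dependent competitor $\phi$.

Set $\beta=j$ on $V_j$ and $\beta=-J$ on the base. Let $a_l$ be the highest rung on which $l$ has an observed correct response, or $-J$ if there is none. Let $b_l$ be the lowest rung with an observed wrong response, or $2J$ if there is none. Set $\theta_l=(a_l+b_l)/2$.

A correct response on rung $a$ costs at most $e^{-(b_l-a)/2}$. A wrong response on rung $b$ costs at most $e^{-(b-a_l)/2}$. A response on the base costs at most $e^{-J/2}$. So a user who lies above exactly $j$ rungs has expected training loss
$$\lesssim ke^{-J/2}+J^{-2}\sum_{a\le j<b}e^{-(b-a)/2}\lesssim J^{-2},$$
because $J\ge\lfloor c_2k^{1/4}\rfloor$ and $k$ is large.

Also $\|\phi\|^2\lesssim nJ^2$ and $\lambda J^4\le c_2^4$. From $\hat F(\hat\phi_\lambda)\le\hat F(\phi)$ we obtain
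$$\mathbb E(\lambda\|\hat\phi_\lambda\|)^2\lesssim\lambda(n/J^2+\lambda nJ^2)\lesssim c_2^4\,n/J^6 .$$
For small $c_2$, the event in Property 2 has probability at least $1/2$. Hence $\mathbb EL(\hat\phi_\lambda)\gtrsim J/k$.

The last inequality of the theorem follows by considering $\lambda\ge k^{-8/7}$ and $\lambda\le k^{-8/7}$ separately. $\square$

### B.4. Proof of Theorem 5.2

The gradient of the convex training loss is monotone, so
$$\langle\lambda\hat\phi_\lambda-\lambda'\hat\phi_{\lambda'},\ \hat\phi_\lambda-\hat\phi_{\lambda'}\rangle\le0.$$
By Cauchy–Schwarz,
$$(\lambda\|\hat\phi_\lambda\|-\lambda'\|\hat\phi_{\lambda'}\|)(\|\hat\phi_\lambda\|-\|\hat\phi_{\lambda'}\|)\le0.$$
Hence $\|\hat\phi_\lambda\|$ is nonincreasing in $\lambda$, and $\lambda\|\hat\phi_\lambda\|$ is nondecreasing.

Take a ladder with $J=\lfloor ck^{1/5}\rfloor$ whose base contains a staircase, and let $\lambda_0=k^{-7/5}$. By Property 1, with probability at least $0.9$, the event $\mathcal A$ holds and $\|\hat\phi_{\lambda_0}\|\le C\sqrt n\,k^{4/5}$. This event is determined by the data. On it there are two cases.

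- If $\hat\lambda\ge\lambda_0$, then $\|\hat\phi_{\hat\lambda}\|\le C\sqrt n\,k^{4/5}$. Property 1 gives $L(\hat\phi_{\hat\lambda})\gtrsim k^{-4/5}$.
- If $\hat\lambda<\lambda_0$, then $\hat\lambda\|\hat\phi_{\hat\lambda}\|\le C\sqrt n\,k^{-3/5}\le c_1\sqrt n/J^3$ for small $c$. Property 2 gives conditional expected loss $\gtrsim J/k\gtrsim k^{-4/5}$. $\square$

## C. Proofs of the Upper Bounds

### C.1. Preliminaries

Fix $P$ and $\lambda\in[k^{-2},k]$. Put
$$T=20\log k,\qquad q_{li}=\sigma(\eta^*_{li}),\qquad \mathcal B=\{\phi:\|\phi\|^2\le3nk^3\}.$$
*High probability* means probability $1-O(k^{-10})$, and such events always include $|\mathcal O|\le2nk$. Comparison with $\phi=0$ then shows that $\phi^*,\hat\phi\in\mathcal B$.

We use two symmetries of the problem: negating $\phi$, and exchanging users with items. Each is accompanied by $X\mapsto1-X$.

**Divergences.** For $\phi\in\mathcal B$, let $\Delta=\phi-\phi^*$ and $D_{li}=\ell(\eta_{li},q_{li})-\ell(\eta^*_{li},q_{li})\ge0$. Put $D=p\sum D_{li}$, $\hat D=\sum_{\mathcal O}D_{li}$ and $g=\nabla\hat F(\phi^*)$. Then $\mathbb Eg=0$, and
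$$G:=F(\phi)-F(\phi^*)=D+\tfrac\lambda2\|\Delta\|^2,\qquad \hat F(\phi)-\hat F(\phi^*)=\langle g,\Delta\rangle+\hat D+\tfrac\lambda2\|\Delta\|^2.\tag{2}$$
Let $\pi_{li}=1-q_{li}$ if $\eta_{li}>0$, and $\pi_{li}=q_{li}$ otherwise. Entrywise, $\ell(\eta,q)=\pi|\eta|+\log(1+e^{-|\eta|})$ and $0\le\ell(\eta^*,q)\le\ell(\eta/2,q)$. Therefore
$$\tfrac12\pi_{li}|\eta_{li}|-e^{-|\eta_{li}|/2}\le D_{li}\le\pi_{li}|\eta_{li}|+\log2.\tag{3}$$
In particular,
$$W:=p\sum_{l,i}\pi_{li}|\eta_{li}|\,\mathbb 1\{|\eta_{li}|\ge T\}\le2D+n.$$

**Cells and pairs.** A *cell* is the set of users, or the set of items, with $\phi^*_v\in[j,j+1)$ for an integer $j$. Stationarity gives $|\phi^*_v|\le k/\lambda$, so there are $O(k^3)$ nonempty cells.

Let $\bar\Delta_v$ be the median of $\Delta$ on the cell of $v$. Put $\xi=\Delta-\bar\Delta$ and $S=\|\xi\|_1$. At least half of each cell has $|\Delta_v|\ge|\bar\Delta_v|$, so $\|\bar\Delta\|+\|\xi\|\lesssim\|\Delta\|$.

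In each cell, pair the smallest value of $\Delta$ with the largest, the second smallest with the second largest, and so on. An unpaired element has $\xi_v=0$. A pair $(v,v')$ has *length*
$$\delta=|\Delta_v-\Delta_{v'}|=|\xi_v|+|\xi_{v'}|,$$
and the lengths sum to $S$. Call a pair *short* if $\delta\le4T$, and *long* otherwise. For a long pair, let $I$ be the middle third of the interval between $\phi_v$ and $\phi_{v'}$. Then $\max\{T,\delta/4\}\le|I|\le\delta$.

A long pair of users is *thin* if $I$ contains at most $T^3/p$ of the item coordinates of $\phi$. Thin pairs of items are defined symmetrically. Let $S_{\rm thin}$ be the total length of the thin pairs.

**Concentration.** A fixed matrix $f$ with entries in $[0,1]$ satisfies $\mathbb Ee^{-\sum_{\mathcal O}f}\le e^{-p\sum f/2}$ and $\mathbb Ee^{\sum_{\mathcal O}f}\le e^{2p\sum f}$. Take a countable family of such matrices with weights satisfying $\sum_fe^{-\kappa(f)}\le1$. With probability at least $1-2e^{-T}$, every member satisfies
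$$p\sum f\le2\sum_{\mathcal O}f+2\kappa(f)+2T,\qquad\sum_{\mathcal O}f\le2p\sum f+\kappa(f)+T.\tag{4}$$

### C.2. Reduction to thin pairs

**Lemma 1.** *With high probability, $D\lesssim\hat D+T^2(n+S)$ for all $\phi\in\mathcal B$.*

*Proof.* By (3),
$$D_{li}\le\min\{D_{li},5T\}+2\pi_{li}|\eta_{li}|\,\mathbb 1\{|\eta_{li}|\ge4T\}.$$
For the first part, round $\phi$ toward zero to the grid $k^{-1}\mathbb Z^{2n}$, which has $e^{O(nT)}$ points in $\mathcal B$. Each $D_{li}$ changes by at most $2/k$. Applying (4) to $\min\{D_{li},5T\}/(5T)$ gives
$$p\sum\min\{D_{li},5T\}\lesssim\hat D+nT^2.$$

For the second part, entries with $|\eta_{li}|>k^5$ contribute $\lesssim k^{-5}p\sum\eta_{li}^2\lesssim n$. For each of the $O(T)$ scales $r=2^j\cdot4T\le k^5$ with $j\ge0$, let $z$ be $16\xi/r$ rounded toward zero. Set
$$\phi^r=\phi^*+\lfloor\bar\Delta\rfloor+rz/16,\qquad f^r=\pi^r\,\mathbb 1\{|\eta^r|\ge r/2\},$$
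where $\eta^r$ and $\pi^r$ are computed from $\phi^r$. Since $|\eta^r-\eta|\le r/4$, we have entrywise
$$\pi\,\mathbb 1\{|\eta|\ge r\}\le f^r\le\pi\,\mathbb 1\{|\eta|\ge r/4\}.$$

The vector $\lfloor\bar\Delta\rfloor$ takes at most $e^{O(k^3\log n)}\le e^{ne^{-T}}$ values. Also $\sum_{z\in\mathbb Z^{2n}}e^{-T\|z\|_1}\le e^{5ne^{-T}}$. So (4) applies at each scale with
$$\kappa=T\|z\|_1+6ne^{-T}\le16TS/r+6ne^{-T}.$$
Multiply by $r$ and sum over the scales. The second part is then
$$\lesssim\sum_{\mathcal O}\pi|\eta|\,\mathbb 1\{|\eta|\ge T\}+T^2S+n\lesssim\hat D+T^2S+n,$$
where the last step uses (3). $\square$

The next lemma handles misspecification. Let $\rho_l=p\sum_i\mathbb E|X_{li}-q_{li}|$, and define $\rho_i$ symmetrically. Put $w_v=(\rho_v-\lambda|\phi^*_v|)_+$.

**Lemma 2.** *Every $\phi\in\mathcal B$ satisfies $\sum_v\sqrt{w_v}\,|\xi_v|\lesssim\sqrt{(D+n)(Tn+S)}$.*

*Proof.* By symmetry it suffices to treat users. For a level $\tau$, put $\bar q_i=\sigma(\tau-\beta^*_i)$ and
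$$A=\sum_le^{-|\theta^*_l-\tau|},\qquad h=p\sum_ie^{-|\beta^*_i-\tau|},\qquad M_l=p\sum_i|q_{li}-\bar q_i|.$$
Let $e_l^+=p\sum_{i:\beta_i^*\ge\tau}P_{li}$ and $e_l^-=p\sum_{i:\beta^*_i<\tau}(1-P_{li})$. Put $u_l=e_l^+$ if $\theta^*_l<\tau$, and $u_l=e_l^-$ otherwise.

Apply the population version of (1) to $\Gamma=\{v:\phi_v^*\ge\tau\}$. Its left side is nonnegative, because $\sum_v\phi^*_v=0$. Its right side equals $p\sum\sigma(-|\eta^*_{li}|)-\sum_lu_l$, where the first sum is over entries separated by $\Gamma$. For these entries, $|\eta^*_{li}|=|\theta^*_l-\tau|+|\beta^*_i-\tau|$. Thus
$$\sum_lu_l\le Ah.\tag{5}$$
Comparing $X_{li}$ and $q_{li}$ with $\mathbb 1\{\beta_i^*<\tau\}$ gives $\rho_l\le e_l^++e_l^-+M_l+h$. The stationarity equation $p\sum_i(P_{li}-q_{li})=\lambda\theta_l^*$ gives $|e_l^+-e_l^-|\le\lambda|\theta^*_l|+M_l+h$. Hence
$$w_l\le2(u_l+M_l+h).\tag{6}$$
Both inequalities also hold for $\tau=\pm\infty$, where $A=h=u_l=0$.

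*Short pairs.* On the cell $[j,j+1)$, take $\tau=j$. There $M_l\lesssim h(j)$, and the cell has at most $eA(j)$ users. By (5) and (6), the sum of $w_l/h(j)$ over the cell is $\lesssim A(j)$. Moreover, $\sum_{j\in\mathbb Z}A(j)\lesssim n$.

The inequality $\sigma'(x+y)\ge e^{-|y|}\sigma'(x)$ gives
$$D_{li}\gtrsim e^{-|\eta^*_{li}|}\min\{|\Delta_l-\Delta_i|^2,|\Delta_l-\Delta_i|\}.$$
For each $i$, one member of a pair $(l,l')$ has $|\Delta_l-\Delta_i|\ge\delta/2$. A short pair therefore satisfies $p\sum_i(D_{li}+D_{l'i})\gtrsim h(j)\delta^2/T$. By Cauchy–Schwarz, short pairs contribute $\lesssim\sqrt{nTD}$.

*Long pairs.* Fix $t\in\mathbb R$ and let $V=\{i:\beta_i<t\}$. Choose $\tau\in[-\infty,\infty]$ so that $\sum_i\bar q_i=|V|$. Then
$$p\sum_{i\in V}(1-\bar q_i)=p\sum_{i\notin V}\bar q_i\ge h/4,\tag{7}$$
since the two sides add up to at least $p\sum_i\min\{\bar q_i,1-\bar q_i\}\ge h/2$. Define
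$$Q_l=\begin{cases}p\sum_{i\in V}(1-q_{li}),&\theta_l\ge t+T,\\ p\sum_{i\notin V}q_{li},&\theta_l\le t-T,\\0,&\text{otherwise.}\end{cases}$$
Let $Q=\sum_lQ_l$, and let $N_t$ count the users in the third case. Then $\int Q\,dt\le W$ and $\int N_t\,dt=2Tn$.

We have $q_{li}\ge e^{-|\theta_l^*-\tau|}\bar q_i$, and likewise for the complements. In the first two cases, (7) therefore gives $Q_l\ge e^{-|\theta_l^*-\tau|}h/4$. Hence
$$Ah\le N_th+4Q.\tag{8}$$

Call a long pair $(l,l')$, and each of its members, *active* if $t\in I$. Let $n_t$ count the active users, so that $\int n_t\,dt\le2S$. The members of an active pair lie on opposite sides of $t$, each at distance at least $T$, and $|\theta^*_l-\theta^*_{l'}|\le1$. So for $x\in\{l,l'\}$,
$$p\sum_i|q_{xi}-\mathbb 1_V(i)|\le e(Q_l+Q_{l'}).$$
The sign of $q_{xi}-\bar q_i$ does not depend on $i$. Thus
$$M_x=p\Big|\sum_i(q_{xi}-\mathbb 1_V(i))\Big|\le e(Q_l+Q_{l'}).$$
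By (7) and the triangle inequality, also $h\lesssim Q_l+Q_{l'}$.

Summing over active pairs gives $n_th\lesssim Q$. Together with (5), (6) and (8), these bounds also give $\sum_{\rm active}w_l\lesssim N_th+Q$. Therefore
$$\Big(\sum_{\rm active}\sqrt{w_l}\Big)^2\le n_t\sum_{\rm active}w_l\lesssim Q\,(N_t+n_t).$$
A member $l$ of a long pair is active on an interval of length at least $|\xi_l|/4$. Take square roots, integrate over $t$, and apply Cauchy–Schwarz. Long pairs contribute $\lesssim\sqrt{W(Tn+S)}$, and $W\le2D+n$. $\square$

**Lemma 3.** *There is a random variable $Z\ge0$ with $\mathbb EZ\lesssim n$ such that, with high probability, the following holds. For all $\varepsilon\ge0$ and $\phi\in\mathcal B$ with $\hat F(\phi)\le\hat F(\phi^*)+\varepsilon$,*
$$G\lesssim\varepsilon+Z+T^3n+T^2\lambda\|\phi^*\|^2+T^2S_{\rm thin}.$$

*Proof.* Each $g_v$ is a sum of independent centered terms bounded by $2$, with total variance at most $\rho_v\le k$. Bernstein's inequality gives
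$$\Pr\big(|g_v|>y(1+\sqrt{\rho_v})\big)\le2e^{-y/2}\qquad(y\ge3).$$
Hence $\zeta_v=(|g_v|-T(1+\sqrt{\rho_v}))_+$ satisfies $\mathbb E\zeta_v^2\lesssim k^{-9}$.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on cells. Within a cell the $g_v$ are independent, so $\mathbb E\|\Pi g\|^2\lesssim k^4$. Put $Z=(\|\Pi g\|^2+\|\zeta\|^2)/\lambda$. Then $\mathbb EZ\lesssim n$.

Write $\langle g,\Delta\rangle=\langle\Pi g,\bar\Delta\rangle+\langle g,\xi\rangle$, and use $\sqrt{\rho_v}\le\sqrt{w_v}+1+\lambda|\phi^*_v|$. Lemma 2 gives
$$|\langle g,\Delta\rangle|\lesssim\sqrt{ZG}+TS+T\sqrt{(G+n)(Tn+S)}+T\sqrt{\lambda\|\phi^*\|^2G}.$$
By (2) and Lemma 1, $G\lesssim\varepsilon+|\langle g,\Delta\rangle|+T^2(n+S)$. The AM–GM inequality now yields
$$G\lesssim\varepsilon+Z+T^3n+T^2\lambda\|\phi^*\|^2+T^2S.\tag{9}$$

Consider a long pair of users $(l,l')$ that is not thin. Each item with $\beta_i\in I$ is at distance at least $|I|$ from both users, and it has $\pi_{li}+\pi_{l'i}\ge3/4$. So the pair contributes $\gtrsim T^3\delta$ to $W$. The same holds for pairs of items. Therefore
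$$S\lesssim Tn+(G+n)/T^3+S_{\rm thin}.$$
Substitute this into (9). For large $k$, the term $G/T$ is absorbed by the left side. $\square$

### C.3. Thin pairs of the MAP estimate

**Lemma 4.** *With high probability, the following holds for all $s\ge T^5$. If an interval in $[s,\infty)$ of length $s$ contains at most $T^3/p$ of the $\hat\beta_i$, then the number $N_+$ of users with $\hat\theta_l$ above it satisfies*
$$N_+\lesssim\frac{T^{13}n}{\lambda s\min\{s,\sqrt k\}^3}.$$

*Proof.* Put $J=\lfloor\min\{s,\sqrt k\}/(20T^4)\rfloor\ge1$. The interval contains at least $4JT^3$ disjoint windows of length $4T$. At most $JT^3$ of them contain more than $1/(pJ)$ items. Choose $J$ of the others, in increasing order. Write them as $[t_j-2T,t_j+2T)$, and let $V_1,\dots,V_J$ be their item sets.

Let $\Gamma_j$ consist of:

- the items with $\hat\beta_i>t_j$;
- the users with $\hat\theta_l>t_j+T$;
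- the users with $|\hat\theta_l-t_j|\le T$ who have no observed correct response in $V_j$.

All members of $\Gamma_j$ have positive coordinates, so the left side of (1) is at least $\lambda sN_+$.

Let $Y_{lj}$ be the number of observed wrong responses of $l$ in $V_j$ if $l$ also has an observed correct response there, and $0$ otherwise. By the choice of $\Gamma_j$, each positive term on the right of (1) is either at most $e^{-T}$ or belongs to a response counted by some $Y_{lj}$. Put $Y=\sum_{l,j}Y_{lj}$.

Let $H$ count the users with an observed wrong response in some $V_a$ and an observed correct response in some $V_b$, where $b\ge a+2$. Each such user contributes a term at most $-1/2$ to the identity for $\Gamma_{a+1}$. This term comes from the wrong response if $l\in\Gamma_{a+1}$, and from the correct one otherwise. Summing the $J$ identities gives
$$J\lambda sN_+\le Y-H/2+J|\mathcal O|e^{-T}.\tag{10}$$

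We bound $Y-H/2$ uniformly over all $J\le\sqrt k$ and all disjoint item sets with $p|V_j|\le1/J$. There are $e^{O(nT/k)}$ such choices, because the sets contain at most $n/k$ items in total.

For a fixed choice, put $x_{lj}=p\sum_{i\in V_j}P_{li}$ and $y_{lj}=p\sum_{i\in V_j}(1-P_{li})$. Both are at most $1/J$. The $Y_{lj}$ are independent, and a union bound over the correctly answered item gives
$$\mathbb Ee^{Y_{lj}}\le1+x_{lj}\big(e^{(e-1)y_{lj}}-1\big)\le e^{5x_{lj}y_{lj}}.$$
Users are counted in $H$ independently. By considering outcomes with exactly two observed responses in $\bigcup_jV_j$, user $l$ is counted with probability at least $\frac14\sum_{b\ge a+2}y_{la}x_{lb}$. Apply Markov's inequality to $e^Y$ and $e^{-H}$, and take a union bound. With high probability, every choice satisfies
$$Y-H/2\le\sum_l\Big[5\sum_jx_{lj}y_{lj}-\frac1{16}\sum_{b\ge a+2}y_{la}x_{lb}\Big]+O(nT/k).$$

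Let $z_l=\sum_j\min\{x_{lj},y_{lj}\}$. The first sum in the bracket is at most $z_l/J$. The second is at least $(z_l^2-3z_l/J)/2$. So the bracket is at most
$$6z_l/J-z_l^2/32\lesssim J^{-2}.$$
Since $J^2\le k$, inequality (10) gives $\lambda sN_+\lesssim Tn/J^3$, as required. $\square$

**Lemma 5.** *With high probability, $\phi=\hat\phi_\lambda$ satisfies $S_{\rm thin}\lesssim T^{14}n(1+\lambda^{-1/4})$.*

*Proof.* Let $N(s)$ count the thin pairs with $|I|\ge4s$. Then $S_{\rm thin}\le16\int_0^\infty N(s)\,ds$. We always have $N(s)\le n$ and $N(s)\lesssim\|\Delta\|^2/s^2\lesssim nk^3/s^2$.

Each counted interval $I$ contains a subinterval of length $s$ lying in $[s,\infty)$ or in $(-\infty,-s]$. Fix one for each pair. Among the pairs of users with a positive subinterval, take the lowest subinterval. The upper members of all these pairs lie above it, so Lemma 4 bounds their number. The other three cases follow by symmetry. Thus
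$$N(s)\lesssim\frac{T^{13}n}\lambda\Big(\frac1{s^4}+\frac1{sk^{3/2}}\Big)\qquad(s\ge T^5).$$
Use this bound between $T^5+\lambda^{-1/4}$ and $k^3$, and the two elementary bounds elsewhere. The result follows because $\lambda\ge k^{-2}$ implies $\lambda^{-1}k^{-3/2}\le\lambda^{-1/4}$. $\square$

### C.4. Proof of Theorem 5.3

Apply Lemma 3 to $\hat\phi_\lambda$ with $\varepsilon=0$, and then apply Lemma 5. To handle the exceptional event, note that always
$$G\le F(\hat\phi_\lambda)\lesssim nk+k\|\hat\phi_\lambda\|^2\lesssim nk+k^3|\mathcal O|.$$
By Cauchy–Schwarz, an event of probability $O(k^{-10})$ contributes $O(n)$ to $\mathbb EG$. Since $\mathcal E(\hat\phi_\lambda)\le a(\lambda)+G/(nk)$ and $\lambda\|\phi^*\|^2\le2nk\,a(\lambda)$, the first claim follows.

To bound $a(\lambda)$, apply the user compression at resolution $s$ to any $\phi$, and call the result $\phi'$. The map $f$ is nondecreasing and 1-Lipschitz, with $f(0)=0$ and $|f|\le2s\log k$. The marks divide the line into open gaps, each containing at most $n/s$ users.

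Compression neither reverses the sign of $\eta_{li}$ nor increases its magnitude. If $\theta_l$ and $\beta_i$ are not in the same gap, then $\eta'_{li}=\eta_{li}$ or $|\eta'_{li}|\ge\log k$. Hence, for all $x\in[0,1]$,
$$\ell(\eta'_{li},x)\le\ell(\eta_{li},x)+1/k+\mathbb 1\{\theta_l,\beta_i\text{ lie in the same gap}\}.\tag{11}$$
Averaging gives $L(\phi')\le L(\phi)+2/s$. Letting $\mathcal E(\phi)\to0$, we obtain
$$a(\lambda)\lesssim1/s+\lambda s^2\log^2k/k.$$
Take $s=\lfloor(k/\lambda)^{1/3}\rfloor\in[1,k]$. $\square$

### C.5. Proof of Theorem 5.4

At resolution $k$, the indicator in (11) is supported on at most $n^2/k$ entries. It is determined by a labeling of the users and items with at most $k+2$ labels. By (4), with high probability every such indicator contains $O(nT)$ observed entries. Compression does not increase the norm. Thus $\tilde\phi\in\mathcal B$ and
$$\hat F(\tilde\phi)\le\hat F(\hat\phi_\lambda)+O(nT)\le\hat F(\phi^*)+O(nT).$$

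After user compression, every point between the smallest and largest coordinates is within $\log k$ of the image of a mark. An interval $I$ in this range therefore contains at least $\lfloor|I|/(3\log k)\rfloor$ distinct images of marks. So it contains at least $(\lfloor|I|/(3\log k)\rfloor-1)/p$ users, which exceeds $T^3/p$ when $|I|\ge T^4$.

Item compression preserves this property, because it is nondecreasing and 1-Lipschitz. It also establishes the same property for items. Every thin pair of $\tilde\phi$ therefore has $|I|<T^4$, and so $S_{\rm thin}\lesssim T^4n$.

Apply Lemma 3, and treat the exceptional event as in Section C.4. This gives
$$\mathbb E\,\mathcal E(\tilde\phi)\lesssim T^2a(k^{-2})+T^6/k\lesssim T^6/k.$$

The lower bound is the standard two-point argument. Let $\beta=0$, and let $\theta_l=\pm k^{-1/2}$ with independent fair signs. The two possible laws of a user's data have Kullback–Leibler divergence $O(1)$, so every test of that user's sign errs with probability at least $c$. Hence every prediction of $P_{li}$ has mean squared error $\gtrsim1/k$. Pinsker's inequality gives the same lower bound for the excess log-loss. $\square$
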